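# Distance-Equivalent Error Bounds and Doubly Exponential Convergence for Complementarity Problems with a Convex Polynomial Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a polynomial map of fixed degree, monotone on $\mathbb R^n$, whose complementarity problem has a solution $\bar x$. We give a two-sided bound for the error $\langle F(x)-F(\bar x),x-\bar x\rangle$ with constants independent of the coefficients of $F$. When $F$ is the gradient of a convex polynomial plus a monotone affine map, we show that $O(n\log\log(1/\varepsilon))+n^{O(1)}$ exactly solved monotone linear complementarity problems reduce any bound on this error by the factor $\varepsilon$. This holds from every starting point, with no regularity or conditioning assumption. For the same class we obtain a residual equivalent to the Euclidean distance to the solution set on bounded sets, and globally if $F$ is strictly monotone. As a consequence, exact unconstrained minimization of convex polynomials of fixed degree reduces to PosSLP. Conversely, PosSLP reduces to finding the sign of a coordinate of the minimizer of a strongly convex quartic.

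## 1 Introduction

Let $K=\{x\in\mathbb R^n: x_i\ge0\text{ for }i\in I\}$, with dual cone $K^*$. The problem CP($F$) asks for an $x$ with

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

For $I=\{1,\dots,n\}$ this is the nonlinear complementarity problem, and for $I=\emptyset$ it is a system of equations. When $F$ is affine we call it an LCP. We write $\bar X$ for the solution set and $P_K$ for the projection on $K$, and put

$$r(x):=|x-P_K(x-F(x))|,\qquad D(x,x'):=\langle F(x)-F(x'),x-x'\rangle .$$

Mangasarian and Ren [12] call a residual *distance-equivalent* if it lies between two positive multiples of $\operatorname{dist}(x,\bar X)$. They proved that $r$ has this property when $F$ is strongly monotone and Lipschitz continuous. They pointed to its use in stopping rules and convergence rates, and asked whether merely monotone problems have error bounds at all. We treat these matters under the following assumptions, where $d\ge2$ is fixed.

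**(M)** $F$ is a polynomial map of degree at most $d$, monotone on $\mathbb R^n$, and $\bar X\neq\emptyset$.

**(P)** In addition to (M), $F$ is the gradient of a convex polynomial plus a monotone affine map.

Class (P) contains all solvable monotone LCPs and the optimality conditions of solvable linearly constrained convex polynomial programs.

The example $F(x)=x^3$ shows the difficulty. Here $r$ is not an error bound, and Newton's method converges only linearly. Accordingly, the general bounds known for polynomial problems are of Hölder type [10, 13]. Quadratic convergence of Newton-type methods is known locally under strong regularity [7], under a Lipschitzian error bound [5, 19], or after deflation at an isolated complex root [9].

Global bounds with a $\log\log(1/\varepsilon)$ dependence on the accuracy are known for general polynomial problems, at a cost exponential in $n$ [14]. For convex polynomial programs, Slot, Steurer and Wiedmer [17] obtained a running time polynomial in the input size and $\log(1/\varepsilon)$. They list the complexity of the exact decision problem as unknown, already in degree four.

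In Section 2 we prove, under (M), a two-sided bound for $D(x,\bar x)$ with constants depending only on $n$ and $d$. Section 3 contains the main result: under (P), a bound on $D(x,\bar x)$ can be reduced by the factor $\varepsilon$ with $O(n\log\log(1/\varepsilon))+n^{O(1)}$ LCPs, uniformly in the coefficients. Section 4 derives a distance-equivalent residual, and Section 5 treats exact minimization.

Several ideas are borrowed. Schulz [16] showed that a convex function of finite type has a weighted homogeneous principal part. We prove a version that holds at all scales away from $O(n)$ transitions, using the convexity principle of Kempf and Ness [8]. The plan of taking short steps near a few transitions and long jumps between them is that of Vavasis and Ye [18] for linear programming.

Our notation is as follows. Logarithms have base 2, and $|\cdot|$ is the Euclidean or operator norm. The letter $C$ denotes constants depending only on $d$, and $\kappa$ denotes constants that may depend on the problem. We write $a\lesssim b$ for $a\le(2n)^Cb$. An *operation* is an exact arithmetic operation or comparison.

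For a scalar, vector or matrix polynomial $P$ of degree at most $d+1$ in at most $n$ variables, let $\|P\|=\max_{|u|\le1}|P(u)|$, and let $|P|_c$ be the Euclidean norm of its coefficients. Each monomial involves at most $d+1$ variables, so $\|P\|\lesssim|P|_c\lesssim\|P\|$. Hence $|P(u)|\lesssim(1+|u|)^{\deg P}\|P\|$, and directional derivatives satisfy $\|\partial_vP\|\lesssim|v|\,\|P\|$. We use these facts without comment.

## 2 The Error Bound $R(x)$

We show that at every point and every scale there are coordinates in which the nonlinear part of $F$ is well conditioned. The symmetric part $S$ of the Jacobian of a map $G$ satisfies the classical identity

$$\partial_j\partial_kG_i=\partial_jS_{ik}+\partial_kS_{ij}-\partial_iS_{jk}. \tag{2}$$

**Lemma 2.1** *Let $G$ be a monotone polynomial map of degree at most $d$ on $\mathbb R^p$, $p\le n$. Suppose that $G(0)=0$, $G'(0)$ is symmetric and $\|S\|\le1$. Let $|v|=1$. Then:*

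*(a) $\|G\|\lesssim1$.*

*(b) $\|\partial_vS\|\lesssim\|\partial_v^2S\|^{1/d}\lesssim\|Sv\|^{1/d}$.*

*(c) If $\|Sv\|\ge\mu>0$, then for all $u$ and $t$, with $D$ formed from $G$,*

$$D(u+tv,u)\ge\Big(\frac{\mu}{2n(1+|u|)}\Big)^{C}\min\{t^2,|t|^{d+1}\}.$$

**Proof.** Part (a) follows from (2).

For (b) put $a=\|\partial_v^2S\|$. For $|u|\le1\le|t|$, the positive semidefinite matrix $S(u+tv)$ differs from $S(u)+t\,\partial_vS(u)$ by $\lesssim a|t|^d$. Using both signs of $t$ gives

$$|\partial_vS(u)|\lesssim(1+a|t|^d)/|t|.$$

Take $|t|=a^{-1/d}$, or let $t\to\infty$ if $a=0$. The case $a\ge1$ is trivial. Finally, (2) gives $\partial_v^2G=2\partial_v(Sv)-\nabla(v^TSv)$, so $a\lesssim\|Sv\|$.

For (c), first let the base point be $0$. Suppose that $\rho\ge1$ and that both $D(\pm\rho v,0)\le1$. By monotonicity, for $|z|\le1$,

$$h_\pm(z):=\pm\rho\langle G(z),v\rangle+\langle G(\pm\rho v),z\rangle\le\langle G(z),z\rangle+1\lesssim1 .$$

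The sum $h_++h_-$ is linear, so its upper bound on the ball also bounds its absolute value. Hence $\|h_+\|\lesssim1$. On the ball,

$$\partial_vh_+=\rho\,v^TSv+\langle G(\rho v),v\rangle\ge\rho\,v^TSv\ge\rho|Sv|^2 .$$

Thus $\rho\lesssim\mu^{-2}$. Consequently, for some $\rho\lesssim\mu^{-2}$, one of $D(\pm\rho v,0)$ exceeds 1.

Put $\sigma(t)=v^TS(tv)v\ge0$, so that $D(tv,0)=t^2\int_0^1\sigma(\tau t)\,d\tau$. We conclude that $|\sigma|_c\gtrsim\mu^{2(d+1)}$. The integral over $[0,1]$ of a nonnegative polynomial of bounded degree is comparable to its largest coefficient. This proves (c) at $0$.

For general $u$, translate $G$, subtract the constant and skew linear terms, which do not affect $D$, and divide by $\|S(u+\cdot)\|$. This changes $\mu$ and $D$ by factors $\lesssim(1+|u|)^{C}$. Q.E.D.

The next lemma separates the linear and nonlinear parts of the problem. For gradients of convex polynomials the decomposition is known; see [17].

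**Lemma 2.2** *A monotone polynomial map can be written, by linear algebra, as*

$$F(x)=Ax+b+E^TG(Ex),$$

*where $A$ is skew, $E$ is $p\times n$ of rank $p$, and $G$ is a strictly monotone polynomial map whose symmetrized Jacobians have no common null vector. Under (P), $G=\nabla g$ for a convex polynomial $g$.*

*Under (M), all solutions have the same image $\bar y=E\bar x$. For every affine map $L$ on $\mathbb R^p$ with positive definite linear part, the monotone LCP with map $F_L(x)=Ax+b+E^TL(Ex)$ has a solution $x^+$, and $y^+=Ex^+$ satisfies*

$$\langle L(y^+)-G(\bar y),\,y^+-\bar y\rangle\le0. \tag{3}$$

**Proof.** Let $b=F(0)$, let $A$ be the skew part of $F'(0)$, and put $F_0(x)=F(x)-Ax-b$. Let $\mathcal N$ be the common null space of the symmetrized Jacobians $S(x)$ of $F$.

For $v\in\mathcal N$, Lemma 2.1(b) gives $\partial_vS=0$. By (2), $\partial_vF_0$ is then constant and $\langle v,F_0\rangle$ is affine. Both vanish, since $F_0(0)=0$ and $F_0'(0)=S(0)$. Choosing $E$ with kernel $\mathcal N$ gives the decomposition, and Lemma 2.1(c) gives strict monotonicity. Under (P) the Jacobian of $F_0$ is symmetric, and so is that of $G$.

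If $x$ solves CP($\tilde F$) and $\bar x$ solves CP($F$), then

$$\langle\tilde F(x)-F(\bar x),x-\bar x\rangle\le0. \tag{4}$$

This gives (3) and the uniqueness of $\bar y$.

A feasible monotone LCP is solvable [3, Theorem 3.1.2]; free variables are handled by splitting. If CP($F_L$) were infeasible, polyhedral separation would give $z\in K$ with $\langle z,F_L(x)\rangle<0$ for all $x\in K$. Taking $x=tz$ with $t\to\infty$ shows that $Ez=0$. Then $\langle z,F_L(\bar x)\rangle=\langle z,F(\bar x)\rangle\ge0$, a contradiction. Q.E.D.

From now on $S$ refers to $G$, and we assume $p\ge1$, since otherwise (1) is an LCP. We also write $D(y,y')=\langle G(y)-G(y'),y-y'\rangle$, so that $D(x,\bar x)=D(Ex,\bar y)$.

**Definition 2.1** Let $y\in\mathbb R^p$, $\delta>0$, and let $T$ be invertible. With $A_y$ the skew part of $G'(y)$, put

$$\hat G(u)=\delta^{-1}T^T[G(y+Tu)-G(y)-A_yTu],\qquad \hat S(u)=\delta^{-1}T^TS(y+Tu)T,$$

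$$\hat D(u,u')=\delta^{-1}D(y+Tu,y+Tu'),\qquad \bar u=T^{-1}(\bar y-y),\qquad \mu(T)=\min_{|v|=1}\|\hat Sv\|>0 .$$

The matrix $T$ is **admissible** at $(y,\delta)$ if $\|\hat S\|\le1$. It is a **frame** if moreover $\mu(T)\ge(2n)^{-C_0}$, where $C_0=C_0(d)$ is given by the next lemma.

Every invertible matrix becomes admissible when scaled down. Frames are then found as in the rounding of a convex body by ellipsoids [6].

**Lemma 2.3** *For a suitable $C_0$, a frame can be computed from an admissible $T$ with $\lesssim(\log\log(4/\mu(T)))^2$ operations.*

**Proof.** Write $\mu=\mu(T)$, and let $\Delta$ be the supremum of $\log|\det T^{-1}T'|$ over admissible $T'$. Such a $T'$ has $D(y+T'u,y)\le\delta$ for $|u|\le1$. Lemma 2.1(c) gives $|T^{-1}T'|\le(2n/\mu)^C$, so

$$\Delta\le Cn\log(2n/\mu).$$

Form the matrix of the quadratic form $v\mapsto|\hat Sv|_c^2$, and let $v$ be the longest column of its inverse. The Rayleigh quotient of $v$ is at most $p$ times the least eigenvalue. Hence $\|\hat Sv\|\lesssim\mu|v|$, and we know $\mu$ within a factor $\lesssim1$. We stop if this estimate exceeds $(2n)^{-C_1}$, where $C_1$ is large. This determines $C_0$.

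Otherwise choose a power of two $\lambda$ within a factor $\lesssim1$ of $\mu^{-1/(2d(d+1))}$, and put $U=I+(\lambda-1)vv^T/|v|^2$. By Lemma 2.1(b), for $|u|\le1$,

$$|U\hat S(Uu)U-\hat S(u)|\lesssim\lambda^{d+1}\mu^{1/d}\lesssim\mu^{1/(2d)} .$$

For large $C_1$ the left side is at most $1/(2p)$. Then $(1-\frac1{2p})TU$ is admissible, and we replace $T$ by it.

This multiplies $|\det T|$ by at least $\lambda/2\ge\max\{2,(2n/\mu)^{1/C}\}$. So $\Delta$ falls by at least $\max\{1,\Delta/(Cn)\}$, and there are at most $Cn\log(2+\Delta)$ steps. Since $\log\lambda\le\Delta+1$, each $\lambda$ is found with $\lesssim\log(2+\Delta)$ operations, by repeated squaring and bisection on the exponent. Q.E.D.

Given a frame and an affine map $\hat L$ with positive definite linear part, define $L$ by

$$L(y+Tu)=G(y)+A_yTu+\delta T^{-T}\hat L(u).$$

To *solve the model* $\hat L$ means to solve the LCP of Lemma 2.2 and return $u^+=T^{-1}(y^+-y)$. The skew terms cancel in (3), which becomes

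$$\langle\hat L(u^+)-\hat G(\bar u),\,u^+-\bar u\rangle\le0. \tag{5}$$

If $\hat L$ is strongly monotone with constant $\lambda$, it follows that

$$|u^+-\bar u|\le\lambda^{-1}|\hat L(\bar u)-\hat G(\bar u)|. \tag{6}$$

**Definition 2.2** The pair $(y,\delta)$ **passes the test** if, in a frame chosen at $(y,\delta)$, the model $\hat L(u)=u$ returns $|u^+|\le1/2$. We put

$$R(x)=\inf\{\delta>0:(Ex,\delta)\text{ passes the test}\}.$$

**Theorem 2.1** *Assume (M). There is $\Gamma=(2n)^C$ such that $(y,\delta)$ passes the test if $D(y,\bar y)\le\delta/\Gamma$, and fails it if $D(y,\bar y)>\Gamma\delta$. Consequently, for all $x\in\mathbb R^n$ and $\bar x\in\bar X$,*

$$\Gamma^{-1}R(x)\le D(x,\bar x)\le\Gamma R(x).$$

**Proof.** Let $\hat D(\bar u,0)\le1/\Gamma$. For large $\Gamma$, Lemma 2.1(c) gives $|\bar u|\le1$ and $|\bar u|\lesssim\Gamma^{-1/(d+1)}$. By (6),

$$|u^+|\le2|\bar u|+|\hat G(\bar u)|\lesssim|\bar u|,$$

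so the test is passed when $\Gamma$ is a large enough power of $2n$.

Conversely, let $|u^+|\le1/2$. Inequality (5), and monotonicity at the points $\bar u$ and $2u^+$, give

$$\hat D(\bar u,0)\le\langle\hat G(\bar u),u^+\rangle+\langle u^+,\bar u\rangle,$$

$$2\langle\hat G(\bar u),u^+\rangle\le\hat D(\bar u,0)+\langle\hat G(2u^+),2u^+-\bar u\rangle .$$

Hence $\hat D(\bar u,0)\lesssim1+|\bar u|$. Lemma 2.1(c) now gives $|\bar u|\lesssim1$, and so $\hat D(\bar u,0)\lesssim1$. Q.E.D.

Frames also give a linear rate of convergence.

**Proposition 2.1** *Assume (M). Given $y$ with $D(y,\bar y)\le\delta$, one finds $y'$ with $D(y',\bar y)\le\delta/2$ by solving $\lesssim1$ LCPs in a single frame.*

**Proof.** In a frame at $(y,\delta)$ we have $|\bar u|\le\rho$, where $1\le\rho\lesssim1$. On the ball of radius $\rho$ about $\bar u$, the map $\hat G$ has a Lipschitz constant $\Lambda$ with $1\le\Lambda\lesssim1$. Put $a=1/(4\Lambda)$. By Lemma 2.1(c) there is $c\gtrsim1$ with $\hat D(u,\bar u)\ge c$ whenever $|u-\bar u|\ge a$. All these numbers can be chosen from $n$ and $d$ alone.

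Let $\alpha=\min\{1/\Lambda,\,c/(\Lambda\rho)^2\}$ and $u_0=0$. Obtain $u_{k+1}$ from the model $\hat G(u_k)+(u-u_k)/\alpha$. By (6), the errors $e_k=|u_k-\bar u|$ satisfy

$$e_{k+1}^2\le e_k^2-2\alpha\hat D(u_k,\bar u)+\alpha^2\Lambda^2e_k^2$$

as long as $e_k\le\rho$. If $e_k\ge a$ then $e_{k+1}^2\le e_k^2-\alpha c$, and otherwise $e_{k+1}\le2a$. So for $k\ge\rho^2/(\alpha c)$ we have $e_k\le2a$ and $\hat D(u_k,\bar u)\le4\Lambda a^2\le1/2$. Q.E.D.

## 3 Doubly Exponential Convergence

In this section we assume (P). In any frame $\hat G=\nabla\hat g$, where $\hat g$ is a convex polynomial of degree at most $m:=d+1$.

A weighted homogeneous polynomial satisfies Euler's identity $\langle X,\nabla P\rangle=P$ for an affine vector field $X$ that vanishes at its center. The identity is linear in $X$, so the center can be sought by least squares. We write $[P]_{\ge2}$ for $P$ with its constant and linear terms removed.

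**Definition 3.1** Let $s$ be a positive integer and $\eta=2^{-2ds}$. A **jump of length $s$** from $(y,\delta)$ consists of the following steps, in a frame $T$ at $(y,\delta)$.

1. Find the affine vector field $X$ that minimizes
$$\big|[\langle X,\nabla\hat g\rangle-\hat g]_{\ge2}\big|_c^2+\eta^2|X|_c^2 .$$
2. Find the zero $u'$ of $X$.
3. Let $\Pi$ be the matrix of the quadratic form $v\mapsto|\partial_v\hat S|_c^2$. Solve the model
$$\hat L(u)=\hat G(u')+(\hat S(u')+\Pi)(u-u'),$$
and return $y^+=y+Tu^+$.

The jump *fails* if the linear part of $X$ is singular or if $|u^+|>2^s$.

The matrix $\hat S(u')+\Pi$ is positive definite, because a null vector $v$ would give $\hat D(u'+v,u')=0$. Thus a jump costs one LCP.

**Proposition 3.1** *Assume (P), and put $M=4d\,m!$. There is an integer $s_0$, depending only on $n$ and $d$, with $\log\Gamma\le s_0\le Cn\log(2n)$. There is also a set $Q$ of at most $Cn$ real numbers, depending on the problem, such that the following holds. If*

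$$D(y,\bar y)\le\delta=2^{-t},\qquad s\ge s_0,\qquad \operatorname{dist}(t,Q)>Ms,$$

*then the jump of length $s$ does not fail, and $D(y^+,\bar y)\le2^{-3s}\delta$.*

**Proof.** We use a small constant $\theta=\theta(d)>0$, and put

$$s_0=\lceil\theta^{-1}n\log(2n)\rceil,\qquad \beta=2^{\theta s}\ge(2n)^n .$$

Let $O^*(a)$ denote a quantity of norm at most $\beta^Ca$, where $C$ does not depend on $\theta$. Finitely many such exponents $C$ occur. We choose $\theta$ last, small in terms of them and small enough that $s_0\ge\log\Gamma$.

*Step 1. The set $Q$.* Put

$$B(z)=g(\bar y+z)-g(\bar y)-\langle G(\bar y),z\rangle .$$

The norm $|\sum P_\alpha v^\alpha|_*=(\sum\alpha!\,P_\alpha^2)^{1/2}$ is invariant under orthogonal changes of variables. Define

$$V(t)=\max\{\log|\det T'|:\ |B\circ T'|_*\le2^{-t}\}.$$

The maximum exists because $B$ is coercive, by Lemma 2.1(c).

The function $V$ is concave. Indeed, take maximizers at two values of $t$. By the singular value decomposition, after multiplication on the right by orthogonal matrices they have the form $T'$ and $T'\Sigma$, with $\Sigma$ positive and diagonal. The function $\tau\mapsto|B\circ T'\Sigma^\tau|_*^2$ is a sum of exponentials with nonnegative coefficients, and so is log-convex. Hence $T'\Sigma^\tau$ is feasible at the interpolated value of $t$, while its log-determinant is affine in $\tau$.

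Clearly $V$ is nonincreasing. Since $B$ has no terms of degree below two, scaling $T'$ gives $V(t+\ell)\ge V(t)-p\ell/2$ for $\ell\ge0$. So the right derivative $V'$ is nonincreasing, with values in $[-p/2,0]$.

Let $Q$ be the set of discontinuities of $\lfloor MV'/\theta\rfloor$. It has at most $Mp/(2\theta)+1$ points. Put $\ell=Ms$. By hypothesis $V'$ varies by at most $\theta/M$ on $[t-\ell,t+\ell]$, and therefore

$$2V(t)-V(t-\ell)-V(t+\ell)\le\theta s. \tag{7}$$

*Step 2. Coordinates adapted to both ends of the interval.* As above, maximizers at $t\pm\ell$ can be written as $T_0\operatorname{diag}(2^{\mp\ell w_i})$ with real $w_i$. Put $P(v)=2^tB(T_0v)=\sum P_\alpha v^\alpha$. Feasibility at both ends gives

$$|P_\alpha|\le2^{-\ell|1-\langle w,\alpha\rangle|}. \tag{8}$$

In particular $\|P\|\lesssim1$. By (7), $\log|\det T_0|\ge V(t)-\theta s/2$.

We compare $T_0$ with the frame $T$ used by the jump. Let $J=T^{-1}T_0$, so that $\hat g(\bar u+Jv)-P(v)$ is affine in $v$. Lemma 2.1(c) gives $|\bar u|\lesssim1$. For $|v|\le1$ we have $\hat D(\bar u+Jv,\bar u)=\langle\nabla P(v),v\rangle\lesssim1$, so the same lemma gives $|J|\lesssim1$.

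The Hessian of $2^tB\circ T$ is $\hat S(\bar u+\cdot)$, which has norm $\lesssim1$. Hence $(2n)^{-C}T$ is feasible for $V(t)$, and $\log|\det T|\le V(t)+Cn\log(2n)$. It follows that $|\det J|\ge\beta^{-C}$ and

$$|J^{-1}|\le|J|^{p-1}/|\det J|=O^*(1).$$

Thus the substitution $u=\bar u+Jv$ and its inverse change norms of polynomials by factors $O^*(1)$. Moreover,

$$P(v)=\int_0^1\hat D(\bar u+\tau Jv,\bar u)\,\frac{d\tau}{\tau}\ge\beta^{-C}\min\{|v|^2,|v|^m\}. \tag{9}$$

*Step 3. $P$ is almost weighted homogeneous.* Apply (9) to the $i$th unit vector. Some pure power $v_i^{m_i}$, with $2\le m_i\le m$, has a coefficient of absolute value at least $\beta^{-C}$. By (8), $|w_i-1/m_i|\le C\theta$.

Give $v_i$ the weight $1/m_i$. The weight of every monomial is an integer multiple of $1/m!$. If a monomial $v^\alpha$ of $P$ has weight different from 1, then $|1-\langle w,\alpha\rangle|\ge1/(2\,m!)$ for small $\theta$, and (8) gives $|P_\alpha|\le\eta$. Let $P_0$ be the part of $P$ of weight 1, and let $W=\operatorname{diag}(1/m_i)$. Then

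$$P=P_0+O^*(\eta),\qquad \langle Wv,\nabla P_0(v)\rangle=P_0(v). \tag{10}$$

Let $Z$ be the coordinate subspace of the variables with $m_i=2$.

*Step 4. The zero of $X$ locates $\bar u$ up to a vector of $JZ$.* By (10), the field $JWJ^{-1}(u-\bar u)$ has value $O^*(\eta^2)$ in the least squares problem. So the minimizer satisfies

$$X=O^*(1),\qquad [\langle X,\nabla\hat g\rangle-\hat g]_{\ge2}=O^*(\eta).$$

Write $J^{-1}X(\bar u+Jv)=Wv+Y(v)$. Differentiation along an affine field takes affine functions to affine functions. Hence

$$Y=O^*(1),\qquad[\langle Y,\nabla P_0\rangle]_{\ge2}=O^*(\eta).$$

Decompose $Y=\sum_\nu Y_\nu$ by weight, where $\partial_i$ has weight $-1/m_i$ and $v_j\partial_i$ has weight $1/m_j-1/m_i$. All weights are at least $-1/2$, and $Y_{-1/2}$ is a constant vector $c\in Z$.

The polynomial $\langle Y_\nu,\nabla P_0\rangle$ has weight $1+\nu$, so different $\nu$ contribute different monomials. For $\nu>-1/2$ none of these monomials is affine, since affine monomials have weight at most $1/2$. Consequently

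$$\langle Y_\nu,\nabla P\rangle=O^*(\eta)\qquad(\nu>-1/2). \tag{11}$$

We claim that $Y_\nu=O^*(\eta)$ for $\nu\notin\{0,-1/2\}$. Differentiation along $Y_\nu$ shifts weights by $\nu$, where $|\nu|\ge1/m!$. It is therefore nilpotent on affine functions, and every trajectory $v(\tau)$ of $Y_\nu$ is a polynomial in $\tau$ of degree at most $m!$.

Let $|v(0)|\le1$. By (9), the set $\{P\le P(v(0))+1\}$ has radius $O^*(1)$. By (11), $P$ changes at rate $O^*(\eta)$ while the trajectory stays in this set. So it stays there for $0\le\tau\le\beta^{-C}/\eta$. Markov's inequality for polynomials on this interval gives

$$Y_\nu(v(0))=\dot v(0)=O^*(\eta),$$

which proves the claim.

Put $W_0v=Wv+Y_0(v)$. The linear map $W_0$ mixes only variables of equal weight, so it preserves $Z$. By (10) and (11), $\langle W_0v,\nabla P(v)\rangle=P(v)+O^*(\eta)$ for $|v|=1$. For small $\theta$, (9) then gives $W_0^{-1}=O^*(1)$.

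We have shown that the affine map $J^{-1}X(\bar u+Jv)$ equals $W_0v+c+O^*(\eta)$. For small $\theta$ it has a unique zero

$$v'=-W_0^{-1}c+O^*(\eta).$$

Thus $u'=\bar u+Jv'$, where $v'=O^*(1)$ lies within $O^*(\eta)$ of $Z$.

*Step 5. The model is accurate at $\bar u$.* For a unit vector $z\in Z$, the polynomial $\partial_z^2P_0$ has weight zero and so is constant. Hence $\partial_z^2\nabla^2P=O^*(\eta)$. As $P$ is convex, Lemma 2.1(b) gives $\partial_z\nabla^2P=O^*(\eta^{1/d})$. By Step 4, $h=u'-\bar u$ therefore satisfies

$$h=O^*(1),\qquad\partial_h\hat S=O^*(\eta^{1/d}).$$

Since $|\Pi h|\le|\Pi|^{1/2}|\partial_h\hat S|_c$, we obtain

$$\hat L(\bar u)-\hat G(\bar u)=\int_0^1[\hat S(\bar u+\tau h)-\hat S(u')]h\,d\tau-\Pi h=O^*(\eta^{1/d}).$$

For $|v|=1$, Lemma 2.1(c) gives

$$\beta^{-C}\le\hat D(u'+v,u')\le v^T\hat S(u')v+\beta^C(v^T\Pi v)^{1/2}.$$

So the least eigenvalue of $\hat S(u')+\Pi$ is at least $\beta^{-C}$. By (6), $u^+-\bar u=O^*(2^{-2s})$, and hence $\hat D(u^+,\bar u)=O^*(2^{-4s})$. For small $\theta$ this is at most $2^{-3s}$, and also $|u^+|\le2^s$. Q.E.D.

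The set $Q$ is unknown to the algorithm, but Theorem 2.1 lets us check each jump.

**Algorithm 3.1** Start from $(y,\delta)$ with $D(y,\bar y)\le\delta$, put $s=s_0$, and repeat the following.

1. Make a jump of length $s$. If it does not fail and $(y^+,2^{-2s}\delta)$ passes the test, *accept* it: replace $(y,\delta,s)$ by $(y^+,2^{-s}\delta,2s)$.
2. Otherwise *reject* it. If $s>s_0$, halve $s$. If $s=s_0$, apply Proposition 2.1 $s_0$ times, halving $\delta$ each time.

**Theorem 3.1** *Assume (P). Let $D(x_0,\bar x)\le\delta_0$, with $\delta_0>0$, and let $0<\varepsilon<1$. Started from $(Ex_0,\delta_0)$, Algorithm 3.1 finds $y$ with $D(y,\bar y)\le\varepsilon\delta_0$ after solving at most*

$$Cn\log\log(4/\varepsilon)+(2n)^C$$

*monotone LCPs in $n$ variables. Apart from these LCPs and the first frame, it uses at most $(2n)^C(\log\log(4/\varepsilon))^3$ operations. The constant $C$ depends only on $d$.*

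**Proof.** Since $2^s\ge\Gamma$, Theorem 2.1 shows that the inequality $D(y,\bar y)\le\delta$ is preserved. We stop when $\delta\le\varepsilon\delta_0$. Put $t=-\log\delta$ and $H=\log(4/\varepsilon)$. Every length tried is at most $\max\{s_0,2H\}$, so at most $C\log H$ different lengths occur.

By Proposition 3.1 and Theorem 2.1, a jump of length $s$ can be rejected only when $t$ is within $Ms$ of $Q$. Between two rejections of the same length $s$, the value of $t$ increases by at least $s/2$. For $s>s_0$ this holds because a jump of length $s/2$ must be accepted in between. For $s=s_0$ it holds by step 2. Hence each length is rejected at most $(4M+1)|Q|\le Cn$ times.

The number $\log(s/s_0)$ rises by one at each acceptance and falls by at most one at each rejection. So there are at most $Cn\log H$ jumps in all. Each costs at most two LCPs, including its test. Proposition 2.1 is used at most $Cns_0$ times. This proves the count of LCPs.

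Each new frame is needed at a pair $(y+Tu,\delta')$, where $T$ is a known frame at $(y,\delta)$ and

$$\log(1+|u|)+|\log(\delta'/\delta)|\lesssim H.$$

Scaling $T$ down according to the size of the coefficients of the new $\hat S$ gives an admissible matrix with $\log(1/\mu)\lesssim H$. By Lemma 2.3 the new frame costs $\lesssim(\log H)^2$ operations. Powers of two are formed by repeated squaring, and the remaining work is linear algebra of size $\lesssim1$. Q.E.D.

**Remark.** An initial $\delta_0$ is found by testing $(Ex_0,2^{2^j})$ for $j=0,1,\dots$, and multiplying the first value that passes by $\Gamma$. Apart from solvability of the models, the set $K$ enters only through (3). So for strictly monotone $F$, Theorems 2.1 and 3.1 hold for variational inequalities on any nonempty closed convex set, with strongly monotone affine variational inequalities in place of LCPs.

## 4 The Error Bound $e(x)$

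We now return to Euclidean distances. For $y\in\mathbb R^p$, let $r_y$ be the natural residual of the solvable LCP with map

$$F_y(x)=Ax+b+E^T(G(y)+Ex-y).$$

By (4), every solution of CP($F_{\bar y}$) has $Ex=\bar y$. At such points $F_{\bar y}=F$, so its solution set is $\bar X$.

The natural residual of a solvable LCP is Lipschitz continuous and is a local error bound [11, 15]. Precisely,

$$r_{\bar y}(x)\le\kappa\operatorname{dist}(x,\bar X),\qquad \operatorname{dist}(x,\bar X)\le\kappa\, r_{\bar y}(x)\ \text{ if }r_{\bar y}(x)\le1/\kappa. \tag{12}$$

Also, by Lemma 2.1(c), if $D(y,\bar y)\le1$ then for all $x$

$$|r_y(x)-r_{\bar y}(x)|\le\kappa|y-\bar y|\le\kappa D(y,\bar y)^{1/(d+1)}. \tag{13}$$

**Corollary 4.1** *Under (P), for $0<\varepsilon<1$, a point within Euclidean distance $\varepsilon$ of $\bar X$ is found with $Cn\log\log(\kappa/\varepsilon)+(2n)^C$ LCPs. Here $\kappa$ depends on the problem and the starting point.*

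**Proof.** Apply Theorem 3.1, solve CP($F_y$), and use (12) and (13). Q.E.D.

Close to $\bar X$ the transitions are behind us, and a bounded number of jumps suffices.

**Definition 4.1** Fix $k=k(d)$ with $(1+3/(4M))^k\ge2(d+1)$. For $x$ with $r(x)>0$, put $y_0=Ex$ and $t_0=\lfloor\log(1/r(x))\rfloor$.

If $t_0<2M$, let $y(x)=y_0$. Otherwise, for $0\le j<k$, obtain $y_{j+1}$ by a jump of length $s_j'=\lfloor t_j/(2M)\rfloor$ from $(y_j,2^{-t_j})$, keeping $y_j$ if the jump fails, and put $t_{j+1}=t_j+3s_j'$. Then let $y(x)=y_k$.

Finally, put

$$e(x)=(1+|x|)\min\{1,\ r(x)+r_{y(x)}(x)\},$$

and $e(x)=0$ if $r(x)=0$.

**Theorem 4.1** *Assume (P). The residual $e(x)$ is computed with at most $k(d)$ LCPs. On every bounded set there are constants $\tau_1,\tau_2>0$, depending on the problem and the set, such that*

$$\tau_1e(x)\le\operatorname{dist}(x,\bar X)\le\tau_2e(x).$$

*If $F$ is strictly monotone, such constants exist for all of $\mathbb R^n$. Moreover, for $x\notin\bar X$ in a bounded set and close enough to $\bar X$, every solution $x^+$ of CP($F_{y(x)}$) satisfies*

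$$\operatorname{dist}(x^+,\bar X)\le\kappa\operatorname{dist}(x,\bar X)^2 .$$

**Proof.** Let $\bar x$ be a solution nearest to $x$, and put $z=x-P_K(x-F(x))$. The vectors $x-z\in K$ and $F(x)-z\in K^*$ are orthogonal, so

$$\langle F(x)-z-F(\bar x),\,x-z-\bar x\rangle\le0. \tag{14}$$

Hence $D(x,\bar x)\le r(x)(|x-\bar x|+|F(x)-F(\bar x)|)$.

Let $x$ range over a bounded set, with $|x-\bar x|$ positive and small. Then $r(x)\le\kappa|x-\bar x|$ and $D(x,\bar x)\le r(x)\le2^{-t_0}$. Since $t_0$ is large and $Q$ is finite, we have $s_j'\ge s_0$, and the intervals $[t_j/2,3t_j/2]$ miss $Q$. Proposition 3.1 gives $D(y_j,\bar y)\le2^{-t_j}$ for every $j$.

Also $t_{j+1}\ge(1+3/(4M))t_j$, so $t_k\ge2(d+1)t_0$. By (13),

$$\sup|r_{y(x)}-r_{\bar y}|\le\kappa\, r(x)^2\le\kappa|x-\bar x|^2 .$$

Together with (12), this proves the two-sided bound near $\bar X$ and the estimate for $x^+$. On the rest of the bounded set, both $e$ and the distance lie between positive constants.

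If $F$ is strictly monotone, then $E$ is invertible and $\bar x$ is unique. For $r(x)\le1$, (14) gives $D(x,\bar x+z)\le\kappa|x-\bar x-z|$. By Lemma 2.1(c), the set $\{r\le1\}$ is therefore bounded. So for large $|x|$ we have $e(x)=1+|x|$, which is equivalent to $|x-\bar x|$. Q.E.D.

## 5 Exact Minimization of Convex Polynomials

PosSLP is the problem of deciding whether the integer computed from 1 by a given straight-line program with $+,-,\times$ is positive. A polynomial number of operations on rational inputs can be simulated in polynomial time with an oracle for PosSLP [1]. Doubly exponential convergence can therefore settle exact questions, as it does in [4] for branching processes. Below, convexity is a promise about the input.

**Theorem 5.1** *Fix $d$. Let $f$ and $h$ be rational polynomials of degree at most $d+1$, with $f$ convex on $\mathbb R^n$.*

*(a) If $f$ is strictly convex, the sign of $h$ at the minimizer of $f$ is computable in $\mathrm P^{\mathrm{PosSLP}}$. For every convex $f$, deciding whether $f(x)\le0$ for some $x\in\mathbb R^n$ is in $\mathrm P^{\mathrm{PosSLP}}$.*

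*(b) Deciding whether $f(x)\le0$ for some $x$ in a given rational polyhedron is in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

*(c) PosSLP reduces in polynomial time to deciding whether a given coordinate of the minimizer of a strongly convex rational quartic is positive.*

**Proof.** (a) By Lemma 2.2, $f(x)=\langle b,x\rangle+g(Ex)$. Here $g$ is strictly convex, and it grows at least quadratically by Lemma 2.1(c). If $b$ is not in the range of $E^T$, then $f$ is unbounded below. Otherwise $f$ is a strictly convex polynomial in $Ex$. So it suffices to prove the first statement.

Let $N$ be the input length. The minimizer $\bar x$ is the only real zero of $\nabla f$. By effective quantifier elimination [2, Chapter 14], each of the numbers $\bar x_i$ and $h(\bar x)$ is a root of a nonzero integer polynomial of degree and bit size $2^{N^{O(1)}}$. So there is $\Omega=2^{2^{N^{O(1)}}}$, computable by repeated squaring, such that $|\bar x|\le\Omega$ and either $h(\bar x)=0$ or $|h(\bar x)|\ge1/\Omega$.

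The quadratic form $v\mapsto|\nabla^2f\,v|_c^2$ is positive definite and rational of polynomial size. Its least eigenvalue is thus at least $2^{-N^{O(1)}}$. Enlarging $\Omega$ if necessary, we have $D(0,\bar x)\le\Omega^C$ and, by Lemma 2.1(c),

$$D(x,\bar x)\ge\Omega^{-C}\min\{|x-\bar x|^2,|x-\bar x|^{d+1}\}.$$

Run Algorithm 3.1 from $0$ with $K=\mathbb R^n$, taking $\delta_0$ and $1/\varepsilon$ to be suitable fixed powers of $\Omega$. The LCPs are now nonsingular linear systems. By Lemma 2.3 and Theorem 3.1, $N^{O(1)}$ operations produce $x$ with $|h(x)-h(\bar x)|<1/(3\Omega)$. Comparing $h(x)$ with $\pm1/(2\Omega)$ gives the sign of $h(\bar x)$.

(b) Emptiness of the polyhedron is decidable in polynomial time. By [17, Theorem 1.1 and Corollary 1.2], so is unboundedness of $f$ on it, and a finite infimum is attained.

Guess a set of active constraints and a linearly independent subset of them. Reject the guess if the active constraints are inconsistent or $f$ is unbounded on their affine space. Otherwise, as in (a), one minimizer $\hat x$ on that space is a rational affine image of the minimizer of a strictly convex polynomial.

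Use (a) to check that $\hat x$ is feasible and that $-\nabla f(\hat x)$ is a nonnegative combination of the guessed independent outer normals. If so, $\hat x$ is optimal, and the sign of $f(\hat x)$ gives the answer, whether it is yes or no.

Some guess succeeds. Take an optimal point with a maximal active set. The minimizers of $f$ on the corresponding affine space form an affine set, on which $\nabla f$ is constant. By maximality this set lies in the polyhedron, and Carathéodory's theorem provides the independent subset.

(c) Replacing the output $a$ of the program by $2a-1$, we may assume that it is nonzero. Arrange the program in layers $0,\dots,k$. Layer 0 is a single node, numbered 0, of value 1. Each other node $i$ is a quadratic form $q_i$ in the preceding layer. For this, keep a node of value 1 in every layer, and multiply sums, differences and copies by it. Put

$$\varphi(x)=\tfrac12|x|^2-\sum_{i\ne0}x_iq_i(x)+\Lambda^2|x|^4 .$$

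Here $\Lambda$ is an integer, polynomial in the length of the program, such that the Hessian of the cubic term has norm at most $\Lambda|x|$. Then

$$\nabla^2\varphi\succeq(1-\Lambda|x|+4\Lambda^2|x|^2)I\succeq\tfrac{15}{16}I.$$

Let $x(\tau)$ minimize $\varphi(x)-\tau x_0$. By the contraction principle, $x(\tau)$ extends holomorphically, with $|x(\tau)|\le1$, to a disc $|\tau|\le\rho<1$, where $1/\rho$ is polynomially bounded.

Substitute $x_i=\tau^{2^j}\xi_i$ for the nodes of layer $j$. After division by these powers, the stationarity equations become $\xi_0=1$ and $\xi_i=q_i(\xi)$, up to polynomial multiples of $\tau$. At $\tau=0$ this system is triangular with unit diagonal. By the implicit function theorem, the output coordinate of $x(\tau)$ has leading term $a\tau^{2^k}$.

By Cauchy's estimates, the remaining terms total at most $2(\tau/\rho)^{2^k+1}$ for $0<\tau\le\rho/2$. So this coordinate has the sign of $a$ whenever

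$$0<\tau<\tfrac12\rho^{2^k+1}. \tag{15}$$

To generate such a $\tau$, let $\psi(z_0,\dots,z_l)$ be the quartic built in the same way from the forms $z_{i-1}^2$. Put

$$f(x,z)=\varphi(x)+\psi(z)-\tfrac1{32}z_0-\tfrac12z_lx_0 .$$

Then $\nabla^2f\succeq I/4$, so the minimizer has norm at most $1/8$. There $x=x(z_l/2)$, and hence $|x_0|\le\frac8{15}|z_l|$.

The stationarity equations for $z$ therefore take the form $c_0z_0=1/32$ and $c_iz_i=z_{i-1}^2$, with all $c_i\ge1/2$. It follows that $0<z_l\le8^{-2^l}$. For a polynomially large $l$, the number $\tau=z_l/2$ satisfies (15). Q.E.D.

## 6 Conclusions

For problems of fixed degree with a convex polynomial potential, degeneracy prevents neither a distance-equivalent residual nor doubly exponential convergence. The potential changes its shape around the solution at only $O(n)$ scales. Between these scales Euler's identity and one LCP locate the solution accurately, and a two-sided error bound certifies each step.

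Only the results of Section 2 have been proved for general monotone polynomial maps. The map $G(z,x)=(z+\sqrt3\,x^2,\ x^3)$ shows why Step 4 of Proposition 3.1 does not carry over. Its symmetrized Jacobian is the form $(dz+\sqrt3\,x\,dx)^2$, which is invariant under a transitive group of affine maps and so singles out no center. Whether Theorems 3.1 and 4.1 have analogues under (M) alone remains open. So does the question whether the problem in Theorem 5.1(b) lies in $\mathrm P^{\mathrm{PosSLP}}$. Our constants grow rapidly with $d$, and we have not studied the effect of inexact LCP solutions.
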